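# TIERED ERROR FEEDBACK AND OPTIMAL NONCONVEX RATES UNDER HETEROGENEOUS COMPRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A shared rate budget gives workers unequal contraction parameters $\delta_i$. The convergence theorem for EF21-SR charges all workers for the weakest one and yields a rate of order $\bar L\Delta_0/(\delta_{\min}T)$. We replace $\bar L/\delta_{\min}$ by

$$\Lambda_2\asymp\frac1n\Big(\sum_{i,j}\frac{L_iL_j}{(\delta_i+\delta_j)^2}\Big)^{1/2},$$

using the same compressors and the same number of messages per round. This constant can be smaller by a factor $n$, and it can be asymptotically smaller than the average of $L_i/\delta_i$. It is optimal up to a universal constant among span methods that add up messages of comparable contraction. For span methods that use messages individually, we determine the optimal rate up to a factor $\mathcal O((\log\log(4/\delta_{\min}))^{3/2})$.

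## 1 INTRODUCTION

Consider $n$ workers that jointly solve

$$\min_{\mathbf x\in\mathbb R^d}\Big\{f(\mathbf x)=\frac1n\sum_{i=1}^nf_i(\mathbf x)\Big\},\tag{1}$$

where worker $i$ holds the $L_i$-smooth function $f_i$. Anonymous (2026) imposes a per-round budget $\sum_iR_t^i\le R$ and lets the server rebroadcast the codewords it receives. Unequal rates produce unequal contractions $\delta_t^i$. Theorem 3.1 of that paper gives an $\mathcal O(1/(\eta T))$ stationarity bound for its method, EF21-SR, when

$$\frac1\eta\Big(\frac1\eta-L\Big)\ge\left(\frac{\sup\frac1n\sum_iL_i\sqrt{1-\delta_t^i}}{1-\sup\max_i\sqrt{1-\delta_t^i}}\right)^2.\tag{2}$$

The suprema run over rounds and realizations. A single poorly served worker therefore sets the stepsize for everyone.

The case of a common contraction $\delta$ is well understood. EF21 has rate $\mathcal O(1/(\delta T))$ (Richtárik et al., 2021), with the arithmetic mean $\bar L$ as its constant (Richtárik et al., 2024), and extends to partial participation (Fatkhullin et al., 2025). Huang et al. (2022) show that the factor $1/\delta$ is necessary. Berg Thomsen et al. (2026) give tight strongly convex analyses. Applied to unequal compressors, results for a common contraction use $\delta_{\min}$.

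Analyses of stale gradients have a similar dependence on the slowest worker (Wu et al., 2022; You & Pu, 2025). DASHA-PP averages errors across workers, but needs independent unbiased compressors (Tyurin & Richtárik, 2023). To our knowledge, no published result identifies the optimal dependence on the profile $(L_i,\delta_i)_{i\le n}$ for biased compressors.

### 1.1 Contributions

First, we prove the rate $\mathcal O(\Lambda_2\Delta_0/T)$. Biased errors can be aligned, and the triangle inequality only leads to $\frac1n\sum_iL_i/\delta_i$. We pass this barrier by placing the errors of unequal workers in different frequency bands.

Second, we give a forecasting method whose constant can be smaller still when messages are decoded individually.

Third, we prove lower bounds for every profile. They match the first method up to a universal constant and the second up to a doubly logarithmic factor.

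### 1.2 Organization

Section 2 describes the methods, Section 3 states the results, and Section 4 concludes. The appendices contain complete proofs.

## 2 Proposed Tiered Variant of EF21-SR

Let $\delta_i\in(0,1]$ be the contraction guaranteed to worker $i$. For $k\ge0$, define the tier and its load by

$$\mathcal I_k:=\{i:2^{-k}\le\delta_i<2^{1-k}\},\qquad W_k:=\frac1n\sum_{i\in\mathcal I_k}L_i,\qquad\kappa_k:=2^kW_k.$$

There are $K\le2+\log_2(1/\delta_{\min})$ nonempty tiers. Put $\beta_k:=2^{-k-3}$.

**Algorithm 1: tiered error feedback**

*Initialize:* any deterministic trackers $\mathbf h_{-1}^i$, corrections $\mathbf c_{-1}^i=\mathbf 0$, and $\mathbf H_{-1}^k=\mathbf a_{-1}^k=\mathbf b_{-1}^k=\frac1n\sum_{i\in\mathcal I_k}\mathbf h_{-1}^i$.

*For $t=0,\dots,T-1$:*

1. Each worker $i\in\mathcal I_k$ computes
$$\mathbf u_t^i=\nabla f_i(\mathbf x_t)-\mathbf h_{t-1}^i-\mathbf c_{t-1}^i,\qquad\mathbf q_t^i=\mathcal C_t^i(\mathbf u_t^i),$$
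$$\mathbf h_t^i=\mathbf h_{t-1}^i+\mathbf q_t^i,\qquad\mathbf c_t^i=\mathbf c_{t-1}^i+\beta_k\big(\mathbf h_t^i-\nabla f_i(\mathbf x_t)\big).$$
An inactive worker has $\mathbf q_t^i=\mathbf 0$.
2. The server rebroadcasts the messages $\mathbf q_t^i$.
3. Every node computes $\mathbf H_t^k=\mathbf H_{t-1}^k+\frac1n\sum_{i\in\mathcal I_k}\mathbf q_t^i$ and
$$\mathbf a_t^k=(1-\beta_k)\mathbf a_{t-1}^k+\beta_k\mathbf H_t^k,\qquad\mathbf b_t^k=(1-\beta_k)\mathbf b_{t-1}^k+\beta_k\mathbf a_t^k,$$
$$\widehat{\mathbf g}_t=\sum_k(2\mathbf a_t^k-\mathbf b_t^k),\qquad\mathbf x_{t+1}=\mathbf x_t-\eta\widehat{\mathbf g}_t.$$

The worker recursion is that of EControl (Gao et al., 2024), with a tier-dependent gain. It removes slow components of the error. The decoder is double exponential smoothing (Brown, 1963), which removes fast components. What remains is concentrated near frequency $2^{-k}$, so different tiers are almost orthogonal in the Littlewood–Paley sense (Stein, 1993).

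The payload is the same as in EF21-SR, so the sum-rate constraint is preserved. The extra costs are three stored vectors per tier, one correction per worker, and a gradient evaluation at inactive workers.

Algorithm 2, specified in Appendix A.3, also evaluates gradients along a linear forecast of the trajectory. Each worker describes a different random piece of that forecast.

## 3 Theoretical Convergence Results

Write $\bar L:=\frac1n\sum_iL_i$ and $\Delta_0:=f(\mathbf x_0)-\inf f<\infty$. The symbols $\lesssim$ and $\asymp$ hide universal constants.

**(A1)** *Smoothness.* Each $f_i$ is $L_i$-smooth with $L_i>0$, and $f$ is $L$-smooth with $L\le\bar L$.

**(A2)** *Contraction.* Let $\mathcal F_{t-1}$ be the history before the allocation and compression of round $t$. For $t\ge1$ and every $\mathcal F_{t-1}$-measurable input $\mathbf u$,

$$\mathbb E\big[\|\mathcal C_t^i(\mathbf u)-\mathbf u\|^2\mid\mathcal F_{t-1}\big]\le(1-\delta_i)\|\mathbf u\|^2.$$

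For $t=0$, the same holds with factor $1$.

Allocations may be adaptive, and compressors may be biased and dependent. In the setting of Theorem 3.1 of Anonymous (2026), take $\delta_i=\inf_{t\ge1}\operatorname{ess\,inf}\delta_t^i$. Random participation is also covered, since (A2) averages over the allocation.

Define

$$\Lambda_2:=\Big(\sum_k\kappa_k^2\Big)^{1/2},\quad\Lambda_\infty:=\max_k\kappa_k,\quad\Gamma:=\frac1n\Big(\sum_i\frac{L_i^2}{\delta_i^2}\Big)^{1/2},\quad\Lambda_*:=\Lambda_\infty+\Gamma.$$

Then $\Gamma\le\Lambda_2$ and

$$\frac{\bar L}2\le\Lambda_\infty\le\Lambda_2\le\frac2n\sum_i\frac{L_i}{\delta_i}\le\frac{2\bar L}{\delta_{\min}}.\tag{3}$$

The formula in the abstract follows because its square is comparable to $\sum_{k,l}2^{-|k-l|}\kappa_k\kappa_l\asymp\Lambda_2^2$.

**Theorem 3.1 (Convergence of tiered error feedback).** *Suppose (A1)–(A2) hold, and let $E_0:=\frac1n\sum_i\|\nabla f_i(\mathbf x_0)-\mathbf h_{-1}^i\|/\sqrt{\delta_i}$. With $\eta=1/(30\Lambda_2)$, Algorithm 1 satisfies, for every $T\ge1$,*

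$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\mathbf x_t)\|^2\le\frac{60\Lambda_2\Delta_0+200E_0^2}{T}.$$

*Proof sketch.* The error of tier $k$ is a band-pass filter applied to a signal of size $\kappa_k$ times the displacement. The squared frequency responses have a bounded sum, so the loads add in squares. See Appendix A.2. □

**Theorem 3.2 (Convergence with forecasts).** *Suppose (A1)–(A2) hold and the initial gradients are known exactly. With a suitable stepsize $\eta\asymp1/(\Lambda_*\ln^{3/2}(2K))$, Algorithm 2 satisfies, for every $T\ge1$,*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\mathbf x_t)\|^2\lesssim\ln^{3/2}(2K)\,\frac{\Lambda_*\Delta_0}{T}.$$

*Proof sketch.* Sampling errors are orthogonal across workers and contribute $\Gamma$. A trajectory cannot be far from linear at many time scales at once, so forecast errors contribute $\Lambda_\infty$. See Appendix A.3. □

For the converse, fix a partition $\mathcal P$ of the workers and take $\mathbf x_0=\mathbf 0$. A *$\mathcal P$-span method* starts from $V_0=\operatorname{span}\{\nabla f_i(\mathbf 0):i\le n\}$. In round $t$, worker $i$ chooses an input $\mathbf u_t^i$ in the span of $V_t$, its own earlier messages, and its gradients at all points of $V_t$. Then

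$$V_{t+1}=V_t+\operatorname{span}\Big\{\sum_{i\in A}\mathcal C_t^i(\mathbf u_t^i):A\in\mathcal P\Big\}.$$

The output is any $\widehat{\mathbf x}\in V_T$. All choices may be adaptive and randomized.

EF21-SR and EControl use only the total of the messages, so they belong to this class for every $\mathcal P$. Algorithm 1 uses the partition into tiers, and Algorithm 2 uses singletons.

Let $\mathfrak R_T(\mathcal P)$ be the minimax value of $\mathbb E\|\nabla f(\widehat{\mathbf x})\|^2$ for this class. The worst case is over dimensions, $L_i$-smooth functions with $\Delta_0\le\Delta$, and compressors satisfying (A2).

**Theorem 3.3 (Lower bound for every profile).** *Let $W_A:=\frac1n\sum_{i\in A}L_i$, $\delta_A:=\max_{i\in A}\delta_i$, and $\Gamma_{\mathcal P}:=(\sum_{A\in\mathcal P}W_A^2/\delta_A^2)^{1/2}$. For $T\ge1/\delta_{\min}$,*

$$\mathfrak R_T(\mathcal P)\gtrsim\frac{(\Lambda_\infty+\Gamma_{\mathcal P})\Delta}{T}.$$

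*Proof sketch.* Each link of a chain opens only when a constant weighted fraction of the groups have disclosed a direction associated with it. A determinant inequality limits group $A$ to $\mathcal O(\delta_AT)$ disclosures. See Appendix B. □

**Corollary 3.4 (Minimax rates).** *For every profile and every $T\ge1/\delta_{\min}$,*

$$\mathfrak R_T(\text{tiers})\asymp\frac{\Lambda_2\Delta}T,\qquad\frac{\Lambda_*\Delta}T\lesssim\mathfrak R_T(\text{singletons})\lesssim\ln^{3/2}(2K)\frac{\Lambda_*\Delta}T.$$

*Proof.* For the upper bounds, initialize exactly and output a uniformly random iterate. For the lower bounds, $\Gamma_{\mathcal P}\ge\Lambda_2/2$ for tiers and $\Gamma_{\mathcal P}=\Gamma$ for singletons. □

If all $\delta_t^i\le3/4$, the ratio in (2) is at least $\bar L/(2\delta_{\min})\ge\Lambda_2/4$, so the new rate is never worse in order. With $L_i=1$, $\delta_1=1/n$, and all other $\delta_i=1/2$, it is better by a factor $\Theta(n)$. Table 1 gives a profile that separates all the constants.

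**Table 1:** Order of the coefficient of $\Delta_0/T$.

| Bound | General profile | $L_i=1,\ \delta_i=i/n$ |
|---|---|---|
| EF21 and EF21-SR guarantees | $\bar L/\delta_{\min}$ | $n$ |
| Triangle inequality over workers | $\frac1n\sum_iL_i/\delta_i$ | $\log n$ |
| Algorithm 1, optimal for tier sums | $\Lambda_2$ | $\sqrt{\log n}$ |
| Algorithm 2 | $\Lambda_*\ln^{3/2}(2K)$ | $(\log\log n)^{3/2}$ |
| Lower bound for all span methods | $\Lambda_*$ | $1$ |

## 4 Conclusion and Future Directions

For methods that sum messages within tiers, the cost of heterogeneous compression is the Euclidean norm of the tier loads. Individual decoding can reduce this cost further.

The factor $\ln^{3/2}(2K)$ in Corollary 3.4 remains open. The lower bounds concern span methods, worst-case compressors, and large dimension. They do not cover local steps in private directions or an additional promise that $L\ll\bar L$. We report no experiments.

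## A Convergence Proofs

### A.1 From tracking to descent

For a random sequence, put $\|\mathbf w\|_T^2:=\sum_{0\le t<T}\mathbb E\|\mathbf w_t\|^2$. All such norms below are finite, by induction on $t$. Let $\mathbf v_t:=\mathbf x_{t+1}-\mathbf x_t=-\eta\widehat{\mathbf g}_t$.

**Lemma A.1.** *If $\|\widehat{\mathbf g}-\nabla f(\mathbf x)\|_T\le\Lambda\|\mathbf v\|_T+E$ and $L\eta+2\Lambda^2\eta^2\le1$, then $\|\nabla f(\mathbf x)\|_T^2\le2\Delta_0/\eta+2E^2$.*

*Proof.* Smoothness gives

$$\|\nabla f(\mathbf x_t)\|^2\le\tfrac2\eta\big(f(\mathbf x_t)-f(\mathbf x_{t+1})\big)-(1-L\eta)\|\widehat{\mathbf g}_t\|^2+\|\widehat{\mathbf g}_t-\nabla f(\mathbf x_t)\|^2.$$

Sum and take expectations. The last terms total at most $2\Lambda^2\eta^2\|\widehat{\mathbf g}\|_T^2+2E^2$. □

### A.2 Proof of Theorem 3.1

**Step 1: Filters.** On sequences that vanish for $t<0$, define

$$(D\mathbf w)_t=\mathbf w_t-\mathbf w_{t-1},\qquad(P_k\mathbf w)_t=(1-\beta_k)(P_k\mathbf w)_{t-1}+\beta_k\mathbf w_t.$$

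These operators are causal and commute. They satisfy $I-P_k=\frac{1-\beta_k}{\beta_k}DP_k$. Put $B_k:=DP_k^2/\beta_k$.

For $|z|=1$ and $\theta=|1-z|$, we have $|1-(1-\beta)z|^2=\beta^2+(1-\beta)\theta^2$. Hence $P_k$ and $I-P_k$ have norm at most $1$, and

$$|B_k(z)|\le\frac87\cdot\frac{\theta/\beta_k}{1+(\theta/\beta_k)^2}.$$

At most two ratios $\theta/\beta_k$ lie in $(1/2,2]$. Summing the two geometric tails gives

$$\sum_k|B_k(z)|^2\le\tfrac{64}{49}\big(\tfrac12+\tfrac13+\tfrac13\big)\le\big(\tfrac54\big)^2.$$

Truncate the inputs at time $T$, apply Parseval and Cauchy–Schwarz pathwise, and take expectations. For arbitrary random sequences $\boldsymbol\xi^k$,

$$\Big\|\sum_kB_k\boldsymbol\xi^k\Big\|_T\le\frac54\Big(\sum_k\|\boldsymbol\xi^k\|_T^2\Big)^{1/2}.\tag{4}$$

**Step 2: One worker.** Fix $i\in\mathcal I_k$ and drop both indices. Let $\mathbf G_t=\nabla f_i(\mathbf x_t)$ and $\mathbf e_t=\mathbf q_t-\mathbf u_t$. Let $\mathbf d_0=\mathbf 0$ and $\mathbf d_t=\mathbf G_t-\mathbf G_{t-1}$ for $t\ge1$, so that $\|\mathbf d\|_T\le L_i\|\mathbf v\|_T$.

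The updates give $\mathbf e_t=\mathbf h_t-\mathbf G_t+\mathbf c_{t-1}$. Therefore

$$\mathbf c=P\mathbf e,\qquad\mathbf h-\mathbf G=DP\mathbf e/\beta,\qquad\mathbf u_t=\mathbf d_t-(D\mathbf c)_{t-1}-\mathbf e_{t-1}\quad(t\ge1).$$

Write $|\cdot|$ for the root-mean-square norm and $\alpha=\sqrt{1-2^{-k}}$. By (A2), $|\mathbf e_0|\le\|\mathbf u_0\|$ and

$$|\mathbf e_t|\le\alpha\big(|\mathbf e_{t-1}|+|\mathbf d_t|+|(D\mathbf c)_{t-1}|\big).$$

Unrolling and applying Young's convolution inequality gives

$$\|\mathbf e\|_T\le2^{k/2}\|\mathbf u_0\|+2^{k+1}\big(\|\mathbf d\|_T+\|D\mathbf c\|_T\big).$$

Since $(D\mathbf c)_t=\beta(\mathbf e_t-\mathbf c_{t-1})$, we have $\|D\mathbf c\|_T\le2\beta\|\mathbf e\|_T$. As $2^{k+2}\beta=1/2$,

$$\|\mathbf e\|_T\le2^{k+2}\|\mathbf d\|_T+2^{k/2+1}\|\mathbf u_0\|.\tag{5}$$

**Step 3: Aggregation.** Subtract the constant $\mathbf h_{-1}$ from $\mathbf h$ and $\mathbf G$, and let $\mathbb 1$ be the indicator of $t\ge0$. By linearity, $\widehat{\mathbf g}-\nabla f(\mathbf x)$ is the average over workers of

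$$(2P-P^2)\mathbf h-\mathbf G=(2I-P)P(\mathbf h-\mathbf G)-(I-P)^2\mathbf G=B\boldsymbol\xi-(I-P)^2(\mathbf u_0\mathbb 1),$$

where $\boldsymbol\xi:=(2I-P)\mathbf e-\frac{(1-\beta)^2}\beta\mathbf d$. By (5),

$$\|\boldsymbol\xi\|_T\le16\cdot2^kL_i\|\mathbf v\|_T+4\cdot2^{k/2}\|\mathbf u_0\|.$$

Also $((I-P)\mathbb 1)_t=(1-\beta)^{t+1}$, so $\|(I-P)^2(\mathbf u_0\mathbb 1)\|_T\le2\cdot2^{k/2}\|\mathbf u_0\|$.

Sum within tiers, apply (4), and use $2^k<2/\delta_i$. This yields

$$\|\widehat{\mathbf g}-\nabla f(\mathbf x)\|_T\le20\Lambda_2\|\mathbf v\|_T+10E_0.$$

By (3), $L\eta+2(20\Lambda_2\eta)^2\le\frac1{15}+\frac89<1$. Lemma A.1 completes the proof. □

### A.3 The forecasting method and proof of Theorem 3.2

Let $\ell$ be the least power of two with $\ell\ge2\ln(2K)$. A worker in tier $k$ *sends* a vector by compressing its remaining residual for $\ell2^k$ rounds, as in Huang et al. (2022). By (A2), the relative root-mean-square error is at most $e^{-\ell/2}\le1/(2K)$.

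For a dyadic interval $Q\subset\mathbb Z$ with $|Q|\ge2$, let $\phi_Q$ be the Haar function, equal to $\pm|Q|^{-1/2}$ on the two halves of $Q$. These functions form an orthonormal basis of $\ell^2(\mathbb Z)$. Let $\Pi_j$ project onto those with $|Q|=2^j$.

**Algorithm 2: error feedback with forecasts**

Tier $k$ uses blocks $I_b=[bN,(b+1)N)$ of length $N=N_k:=2\ell2^k=:2^{j_k}$. Set $\mathbf x_t=\mathbf x_0$ for $t<0$. For $t\in I_b$ and $i\in\mathcal I_k$, define

$$\widetilde{\mathbf x}_t^k=\mathbf x_{(b-1)N}+\Big(\frac tN-b+1\Big)\big(\mathbf x_{(b-1)N}-\mathbf x_{(b-2)N}\big),\qquad\mathbf r_t^i=\nabla f_i(\mathbf x_t)-\nabla f_i(\widetilde{\mathbf x}_t^k).$$

Let $\bar{\mathbf r}_b^i$ be the mean of $\mathbf r^i$ on $I_b$. On $I_0$, use $\widehat{\mathbf g}_t^i=\widehat{\boldsymbol\lambda}_0=\nabla f_i(\mathbf x_0)$. For $b\ge1$, worker $i$ does the following during $I_{b-1}$.

1. Expand $\nabla f_i(\widetilde{\mathbf x}_t^k)=\boldsymbol\mu_b+\sum_{Q\subseteq I_b}\mathbf w_Q\phi_Q(t)$ on $I_b$. Put $\boldsymbol\lambda_b=\boldsymbol\mu_b+\bar{\mathbf r}_{b-2}^i$.
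2. Using a fresh public seed, select at most one $Q\subseteq I_b$, with probabilities $\pi_Q=\frac14(|Q|/N)^{3/2}$. These sum to less than $1$.
3. Send $\boldsymbol\lambda_b-\widehat{\boldsymbol\lambda}_{b-1}$. Adding the decoded vector to $\widehat{\boldsymbol\lambda}_{b-1}$ defines $\widehat{\boldsymbol\lambda}_b$.
4. Send $\mathbf w_Q/\pi_Q$, decoded as $\widehat{\mathbf w}$.

On $I_b$, all nodes use $\widehat{\mathbf g}_t^i=\widehat{\boldsymbol\lambda}_b+\widehat{\mathbf w}\phi_Q(t)$, omitting the last term if no interval was selected. They update $\mathbf x_{t+1}=\mathbf x_t-\frac\eta n\sum_i\widehat{\mathbf g}_t^i$. All inputs during $I_0$ are zero, so round $0$ needs no contraction.

The sampling step is a randomized multilevel estimator in the sense of Rhee & Glynn (2015).

*Proof.* For $t\in I_b$, the error $\widehat{\mathbf g}_t^i-\nabla f_i(\mathbf x_t)$ is the sum of a sampling error, a transmission error, and the forecast error $\bar{\mathbf r}_{b-2}^i-\mathbf r_t^i$.

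By causality we may set $\mathbf v_t=\mathbf 0$ for $t\notin[0,T)$. Let $\|\cdot\|_2$ be the pathwise $\ell^2(\mathbb Z)$ norm. The forecast speeds $\nu_b=\|\mathbf x_{(b-1)N}-\mathbf x_{(b-2)N}\|/N$ satisfy $\sum_bN\nu_b^2\le\|\mathbf v\|_2^2$.

**Step 1: Sampling.** Smoothness gives $\|\mathbf w_Q\|\le L_i\nu_b|Q|^{3/2}$. Hence

$$\sum_{Q\subseteq I_b}\frac{\|\mathbf w_Q\|^2}{\pi_Q}\le4L_i^2\nu_b^2N^3\sum_{l\ge0}2^{-l/2}\le14L_i^2\nu_b^2N^3.\tag{6}$$

The sampling error of worker $i$ therefore has $\|\cdot\|_T$-norm $\lesssim L_iN\|\mathbf v\|_T$.

At a fixed time $t$, the sampling errors of two workers are orthogonal in expectation. To see this, condition on everything before the later of their two draws, breaking ties by index. The earlier error is then fixed, and the later one has mean zero. The average sampling error is thus $\lesssim\ell\,\Gamma\|\mathbf v\|_T$.

**Step 2: Transmission.** All points entering $\boldsymbol\lambda_b$ and $\boldsymbol\lambda_{b-1}$ are within distance $\mathcal O\big(\sum_{(b-5)N\le t<(b-1)N}\|\mathbf v_t\|\big)$ of one another. By Cauchy–Schwarz,

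$$\sum_bN\|\boldsymbol\lambda_b-\boldsymbol\lambda_{b-1}\|^2\lesssim L_i^2N^2\|\mathbf v\|_2^2.$$

Moreover, $\widehat{\boldsymbol\lambda}_0=\boldsymbol\lambda_0$ and

$$|\widehat{\boldsymbol\lambda}_b-\boldsymbol\lambda_b|\le\tfrac1{2K}\big(|\widehat{\boldsymbol\lambda}_{b-1}-\boldsymbol\lambda_{b-1}|+|\boldsymbol\lambda_b-\boldsymbol\lambda_{b-1}|\big).$$

Together with (6), this bounds the transmission error of worker $i$ by $\mathcal O(L_iN/K)\|\mathbf v\|_T$. Since there are $K$ tiers, the average is $\lesssim\ell\Lambda_\infty\|\mathbf v\|_T$.

**Step 3: Forecast accuracy.** We prove a discrete analogue of the affine approximation inequality of Dorronsoro (1985). The linear map $R_k\mathbf v=(\mathbf x-\widetilde{\mathbf x}^k)/N_k$ satisfies

$$\|R_k\Pi_j\|\lesssim2^{-|j-j_k|/2}.\tag{7}$$

Indeed, for $\mathbf v=\phi_Q$, the path $\mathbf x-\mathbf x_0$ is a tent supported on $Q$, with slopes $\pm|Q|^{-1/2}$.

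- If $|Q|\le N$, the tent vanishes at multiples of $N$. Thus $\widetilde{\mathbf x}^k=\mathbf x_0$ and $\|R_k\phi_Q\|_2\le|Q|/N$.
- If $|Q|>N$, the forecast is exact except within $3N$ rounds of the three corners of the tent. There its error is $\mathcal O(N|Q|^{-1/2})$, so $\|R_k\phi_Q\|_2\lesssim(N/|Q|)^{1/2}$.

For fixed $|Q|$, these images have boundedly overlapping supports. This proves (7).

Put $\mathbf r^{(k)}=\frac1n\sum_{i\in\mathcal I_k}\mathbf r^i$. Smoothness, (7), and Young's inequality give

$$\sum_k\|\mathbf r^{(k)}\|_2^2\le\sum_k(W_kN_k)^2\|R_k\mathbf v\|_2^2\lesssim\ell^2\Lambda_\infty^2\|\mathbf v\|_2^2.\tag{8}$$

**Step 4: Adding the tiers.** Let $\boldsymbol\varepsilon^k$ be $\mathbf r^{(k)}$ minus its block means delayed by $2N_k$ rounds. The total forecast error is $-\sum_k\boldsymbol\varepsilon^k$. Split $\sum_{k,j}\Pi_j\boldsymbol\varepsilon^k$ into three ranges.

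*Range $j>j_k$.* Here $\phi_Q$ is constant on blocks. Thus $\langle\boldsymbol\varepsilon^k,\phi_Q\rangle$ is the pairing of the block means of $\mathbf r^{(k)}$ with $\phi_Q-\phi_Q(\cdot+2N_k)$. These differences have norm $\mathcal O((N_k/|Q|)^{1/2})$ and bounded overlap for fixed $|Q|$. Hence

$$\|\Pi_j\boldsymbol\varepsilon^k\|_2\lesssim2^{-(j-j_k)/2}\|\mathbf r^{(k)}\|_2.$$

By Young's inequality and (8), this range contributes $\lesssim\ell\Lambda_\infty\|\mathbf v\|_2$.

*Range $j_k-\ell<j\le j_k$.* Here $\Pi_j\boldsymbol\varepsilon^k=\Pi_j\mathbf r^{(k)}$, and each $j$ occurs for at most $\ell$ tiers. Cauchy–Schwarz and (8) give $\lesssim\ell^{3/2}\Lambda_\infty\|\mathbf v\|_2$.

*Range $j\le j_k-\ell$.* Again $\Pi_j\boldsymbol\varepsilon^k=\Pi_j\mathbf r^{(k)}$. Inside $I_b$, the increments of $\mathbf r^{(k)}$ are at most $W_k(\|\mathbf v_t\|+\nu_b)$. A Haar coefficient is at most $|Q|$ times the $\ell^2$ norm of the increments inside $Q$. Thus $\|\Pi_j\mathbf r^{(k)}\|_2\le2^{j+1}W_k\|\mathbf v\|_2$. Since $2^{-\ell}\le1/K$, summing gives $\lesssim\ell\Lambda_\infty\|\mathbf v\|_2$.

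Altogether, $\|\widehat{\mathbf g}-\nabla f(\mathbf x)\|_T\lesssim\ell^{3/2}\Lambda_*\|\mathbf v\|_T$. Apply Lemma A.1, using $L\le2\Lambda_*$ and $\ell\le4\ln(2K)$. □

## B Proof of the Lower Bound

We use the zero-chain principle of Carmon et al. (2020), with a chain whose links are gated by directions that we call keys.

**Step 1: Construction.** Put $p_A=W_A/\bar L$ and $g=\Gamma_{\mathcal P}/\bar L$. If $g\le4$, then $\Gamma_{\mathcal P}\le8\Lambda_\infty$, and only the keyless version defined below is needed. Otherwise set

$$\mathcal A=\{A\in\mathcal P:\delta_A\le2/g\},\quad g_0^2=\sum_{A\in\mathcal A}\frac{p_A^2}{\delta_A^2},\quad G_A=\frac{p_A}{\delta_Ag_0},\quad\rho_A=\frac{100}{\delta_Ag_0}.$$

The omitted groups contribute at most $g^2/4$ to $g^2$, so $g/2\le g_0\le g\le T$. For $A\in\mathcal A$, we have $\delta_A<1/2$ and $\rho_A\ge50$. Also $\sum_{A\in\mathcal A}G_A^2=1$.

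Let $\chi(u)=6u^5-15u^4+10u^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Then $\chi\in C^2$, $0\le\chi'\le2$, and $\chi'\ge1$ on $[1/4,3/4]$. Define

$$\psi(u)=\chi(2u-\tfrac12),\qquad\omega(u)=\chi(2-|u|),\qquad\Omega(u)=\int_0^u\omega,\qquad\Xi_j(s)=\chi\big(\tfrac{s-j+1}2\big).$$

The variable is $\mathbf x=(s,\mathbf z,\mathbf y)$, with $s\in\mathbb R$, $\mathbf z\in\mathbb R^J$, and $\mathbf y=(\mathbf y_A)_{A\in\mathcal A}$. The length $J\ge1$ is chosen later. Block $\mathbf y_A$ has *key* coordinates $y_{A,0},\dots,y_{A,J}$ and $T$ further coordinate directions $\boldsymbol\zeta_{A,0},\dots,\boldsymbol\zeta_{A,T-1}$.

Write $\psi_j=\psi(z_j)$ for $1\le j\le J$, with $\psi_j=1$ for $j\le0$ and $\psi_j=0$ for $j>J$. Let $r_A(j)=\lfloor j/\rho_A+1/2\rfloor$, and define

$$\sigma_j(\mathbf y)=\sum_{A\in\mathcal A}G_A^2\,\psi\Big(\frac{y_{A,r_A(j)}}{G_A}\Big)\,\omega\Big(\frac{\|\mathbf y_A\|^2}{9G_A^2}\Big),$$

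$$M=\sum_{j=1}^J\omega(s-j)\,\psi(\sigma_j(\mathbf y))\,(\psi_{j-1}+\psi_{j+1})\,\chi\Big(\frac{z_j+2}4\Big),$$

$$S=\sum_{j\le0}(1-\Xi_j(s))+\sum_{j\ge1}(1-2\psi_j)\,\Xi_j(s),$$

$$h_A=G_A\rho_A\sum_{r=0}^J\omega\Big(\frac s{\rho_A}-r\Big)\,\Omega\Big(\frac{y_{A,r}}{\rho_A}\Big),\qquad h=\sum_{A\in\mathcal A}h_A.$$

In the *keyless version* there is no $\mathbf y$, and $\sigma_j\equiv1$ and $h\equiv0$.

Each $\sigma_j$ has a universally bounded gradient because $\sum_AG_A^2=1$. Its Hessian is block diagonal and universally bounded. At most four integer translates of $\omega$ are nonzero at a point. Hence the gradient and Hessian of $M$ are bounded by a universal $C_0\ge1$.

Put $\gamma=1/(16C_0)$ and

$$F_0=S+\sum_{j=1}^J\Big(\tfrac12\min(z_j,0)^2-\chi(z_j)\Big)-\gamma M+\tfrac12\|\mathbf y\|^2,\qquad F=F_0-h.$$

The Hessian of $S$ is a bounded diagonal matrix plus at most four bounded entries. Thus $F_0$ is $\mathcal O(1)$-smooth. Also $h_A$ is $\mathcal O(p_A)$-smooth, since $G_A/\rho_A=p_A/100$.

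Assign $F_i=(L_i/\bar L)(F_0-h_A/p_A)$ to $i\in A\in\mathcal A$, and $F_i=(L_i/\bar L)F_0$ to the other workers. Their average is $F$. Each $F_i$ is $(C_1L_i/\bar L)$-smooth for a universal $C_1$.

Since $\|\nabla_{\mathbf y}h\|\le2$ and $h=0$ at $\mathbf y=\mathbf 0$, we have $\frac12\|\mathbf y\|^2-h\ge-2$. Moreover $S\ge-J$, $0\le M\le8$, and $F(\mathbf 0)\le1/2$. Hence $F(\mathbf 0)-\inf F\le2J+3\le5J$.

**Step 2: No early stationary point.** We claim that $z_J=0$ implies $\|\nabla F(\mathbf x)\|\ge\gamma/4$. Suppose that $\|\nabla F(\mathbf x)\|<\gamma/4$.

First, $\|\mathbf y-\nabla_{\mathbf y}h\|\le\frac1{64}+\frac1{16}<\frac18$. Thus $\|\mathbf y\|\le3\le\rho_A$, and so $\partial h/\partial y_{A,r}=G_A\,\omega(s/\rho_A-r)$.

Call $A$ good if $\|\mathbf y_A-\nabla_{\mathbf y_A}h\|\le G_A/4$. The other groups have total weight $\sum G_A^2\le16/64$.

Let $1\le j\le J$ and $|s-j|\le1$. Then $|s/\rho_A-r_A(j)|\le1$. Every good group therefore has $y_{A,r_A(j)}\ge3G_A/4$ and $\|\mathbf y_A\|\le3G_A$. It follows that $\sigma_j\ge3/4$, and

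$$\omega(s-j)\,\psi(\sigma_j(\mathbf y))=1\qquad\text{whenever }1\le j\le J,\ |s-j|\le1.\tag{9}$$

This also holds in the keyless version.

Second, every term of $F$ is nonincreasing in each $z_j$. Hence $\partial_{z_j}F\le\min(z_j,0)-\chi'(z_j)$. This forces $z_j>-1$ and $z_j\notin[1/4,3/4]$, so every $\psi_j$ is $0$ or $1$.

Third, $|\partial_sh|\le\sum_A\frac{p_A}{100}\cdot4\|\mathbf y_A\|\le0.12$. Therefore $|\partial_sS|\le\frac1{64}+\frac1{16}+0.12<\frac12$. With $j=\lfloor s\rfloor$,

$$\partial_sS=(1-2\psi_j)\,\Xi_j'(s)+(1-2\psi_{j+1})\,\Xi_{j+1}'(s),\qquad\Xi_j'(s)+\Xi_{j+1}'(s)\ge\tfrac12.$$

Thus $\psi_j\ne\psi_{j+1}$. Let $l\in\{j,j+1\}$ be the index with $\psi_l=0$.

If $l\le J$, then $l\ge1$ and $z_l\in(-1,1/4)$. By (9), the $l$-th term of $M$ then gives $\partial_{z_l}F\le-\gamma/4$, a contradiction. Hence $l=J+1$ and $\psi_J=1$, which proves the claim.

Now set $f_i(\mathbf x)=(\bar L\lambda^2/C_1)F_i(\mathbf x/\lambda)$ with $\lambda^2=C_1\Delta/(5J\bar L)$. These functions are $L_i$-smooth, $\Delta_0\le\Delta$, and

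$$z_J=0\quad\Longrightarrow\quad\|\nabla f(\mathbf x)\|^2\ge\frac{\gamma^2\bar L\Delta}{80C_1J}.\tag{10}$$

Rescaling does not affect spans, so we continue with the $F_i$.

**Step 3: Progress and the term $\Lambda_\infty$.** Let $j_t$ be the largest $j$ such that $z_j$ is not identically zero on $V_t$, or $0$ if there is none. Recall that $\psi(0)=\psi'(0)=\chi'(0)=0$. For $\mathbf x\in V_t$ and $j>j_t$, it follows that

$$\partial_{z_j}F_i(\mathbf x)=0\quad\text{unless }j=j_t+1\text{ and }\sigma_j(\mathbf y)>1/4.\tag{11}$$

The compressors used below create no new $\mathbf z$-coordinates. Thus $j_{t+1}\le j_t+1$.

The next argument adapts Huang et al. (2022). Choose $k$ with $\kappa_k=\Lambda_\infty$. Give the keyless instance to tier $k$ alone, with $W_k$ in place of $\bar L$. The other workers hold zero functions and use the identity compressor.

In each round, a common coin delivers all messages of tier $k$ with probability $\bar\delta=\max_{i\in\mathcal I_k}\delta_i$, and otherwise replaces them by zero. This satisfies (A2).

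We have $j_0\le1$, and $j_t$ increases only on a delivery. By Markov's inequality, with probability at least $1/2$,

$$j_T<J:=\lfloor2\bar\delta T\rfloor+2\le4\bar\delta T.$$

Now (10) gives $\mathfrak R_T(\mathcal P)\gtrsim W_k\Delta/(\bar\delta T)\gtrsim\Lambda_\infty\Delta/T$.

**Step 4: Few keys are exposed.** Return to the instance with keys. Workers outside the groups in $\mathcal A$ use the identity compressor. For $i\in A\in\mathcal A$, the compressor $\mathcal C_t^i$ changes only block $A$. It maps that block $\mathbf w$ to

$$\delta_A\mathbf w+\sqrt{\delta_A(1-\delta_A)}\,\|\mathbf w\|\,\boldsymbol\zeta_{A,t}\qquad\text{if }\mathbf w\perp\boldsymbol\zeta_{A,t},$$

and leaves it unchanged otherwise. The squared error is at most $(1-\delta_A)\|\mathbf w\|^2$, so (A2) holds deterministically.

Gradients create no new $\boldsymbol\zeta$-coordinates. By induction, the inputs of round $t$ are orthogonal to $\boldsymbol\zeta_{A,t'}$ for all $t'\ge t$. Block $A$ of the summed message of group $A$ is therefore a multiple of some vector

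$$\mathbf m_t=\boldsymbol\zeta_{A,t}+\mathbf a_t,\qquad\|\mathbf a_t\|^2\le\frac{\delta_A}{1-\delta_A},\qquad\mathbf a_t\perp\boldsymbol\zeta_{A,t'}\ \ (t'\ge t).$$

For each $A$, maintain a list of vectors with span $U_A$, as follows.

- Start with the unit key vectors of indices $0$ and $1$.
- Append $\mathbf m_t$ after round $t$.
- Whenever an unlisted unit key vector has squared projection at least $1/288$ on $U_A$, append it. Repeat until there is none.

Call the listed keys *exposed*.

We show by induction that block $A$ lies in $U_A$ for every vector of $V_t$, and for every vector available to a worker outside $A$. At the origin, the gradients involve only keys $0$ and $1$, so this holds for $V_0$.

Take $\mathbf x\in V_t$. The $A$-summand of $\sigma_j$ and its gradient vanish unless $y_{A,r_A(j)}>G_A/4$ and $\|\mathbf y_A\|^2<18G_A^2$. In that case $y_{A,r_A(j)}^2>\|\mathbf y_A\|^2/288$. Since $\mathbf y_A\in U_A$, key $r_A(j)$ is then exposed.

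Thus block $A$ of $\nabla F_0(\mathbf x)$ is a combination of $\mathbf y_A$ and exposed keys. Workers outside $A$ do not hold $h_A$, and their compressors leave block $A$ unchanged. Group $A$ contributes only a multiple of $\mathbf m_t$. This completes the induction.

Let $N_A$ be the final number of exposed keys, and consider the Gram determinant of the list. It equals the product of the squared distances from each vector to the span of its predecessors. It is therefore at most

$$(1-\delta_A)^{-T}\big(1-\tfrac1{288}\big)^{N_A-2}.$$

Now reorder the list with the keys first, and restrict it to the exposed key coordinates and the $\boldsymbol\zeta$-coordinates. The resulting square matrix is triangular with unit diagonal. By Cauchy–Binet, the Gram determinant is at least $1$. This calculation is a deterministic analogue of the capacity bound for a Gaussian channel with feedback (Cover & Thomas, 2006).

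Since $\delta_A<1/2$ and $\delta_AT\ge1$, we obtain

$$N_A\le2+288\,T\ln\frac1{1-\delta_A}\le578\,\delta_AT.\tag{12}$$

**Step 5: Counting links.** Here $j_0=0$, because $\sigma_j(\mathbf 0)=0$. Suppose $j_T=J$. By (11), for each $j\le J$ some point of $V_T$ has $\sigma_j>1/4$. By Step 4,

$$\sum_{A\in\mathcal A}G_A^2\,\mathbb I\{\text{key }r_A(j)\text{ of }A\text{ is exposed}\}>\frac14\qquad(1\le j\le J).$$

Each key of $A$ serves at most $2\rho_A$ indices $j$. Summing over $j$ and using (12) gives

$$\frac J4\le\sum_{A\in\mathcal A}G_A^2\cdot2\rho_A\cdot578\,\delta_AT=115600\,\frac T{g_0}.$$

Choose $J=\lceil5\cdot10^5\,T/g_0\rceil$, which violates this inequality. Then $z_J=0$ on all of $V_T$.

As $g/2\le g_0\le T$, we have $J\lesssim T/g$. By (10), every possible output satisfies

$$\|\nabla f(\widehat{\mathbf x})\|^2\gtrsim\frac{\bar Lg\Delta}T=\frac{\Gamma_{\mathcal P}\Delta}T.$$

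Together with Step 3, this proves Theorem 3.3. □
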